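\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}

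\begin{document}

\title{The rank of a travelling response: sharp rates for tensor based varying-coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor regression for neuroimaging assumes that a time-varying coefficient image has low CP rank. Brain responses, however, reach different locations at different times. We determine the rank needed for a waveform of smoothness $s$ whose amplitude and latency vary smoothly over space. For three-dimensional images there is a dichotomy. The best rank-$R$ error has order $R^{-s}$ if the latency map is a function of a sum of univariate functions, and order $R^{-s/2}$ otherwise. No condition is placed on the factors. We deduce the exact order of the risk of the penalized spline CP estimator, the optimal rank, and a rule that attains the optimal risk. For a generic response with $D$ modes, accuracy $\lambda^{-s}$ takes rank $\lambda^{4/3}$ if $D=3$ and $\lambda^{D/2}$ if $D\ge4$. The lower bound is unconditional for even $D$, and is proved for stable decompositions when $D$ is odd. For $D\geq4$ the CP format thus needs $O(\lambda^{D/2+1})$ parameters, while every Tucker, tensor train or other tree format needs order $\lambda^{D}$, as many as the uncompressed array. The results also give rates for activation regions with smooth boundaries.
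\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{euroimaging} experiments now routinely record a three-dimensional (3D) image at several hundred time-points, together with a second stream of measurements such as eye position. The regression of one modality on the other has a coefficient with a time mode and several spatial modes. The usual way to make it estimable is to write it as a sum of $R$ rank-one terms, known as a CP decomposition. Guha Niyogi, Lindquist and Maiti \cite{source} combine this device with B-splines in time, and apply it to functional magnetic resonance imaging (fMRI) recorded during a movie. Their theory takes the rank to be fixed and known. They leave its optimal choice open, and they name the tensor train as a possible alternative.

The present work is motivated by a feature of such data that a fixed rank cannot capture. In a rank-one term, all voxels rise and fall together. Measured responses have delays that vary across the brain \cite{mitra,morup}. The simplest coefficient with this property is the \emph{travelling response}
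\begin{equation}\label{eq:wave}
\beta(t,x)=a(x)\,g\big(t-\tau(x)\big),
\end{equation}
with waveform $g$, amplitude map $a$ and latency map $\tau$. We ask how much rank \eqref{eq:wave} needs, how well the CP estimator recovers it, and whether another tensor format would be more economical.

CP regression for images was introduced in \cite{zhou} and extended to tensor responses in \cite{lock}. The difficulty that delays cause for CP models is known in practice, and led to the shifted decompositions of \cite{morup}. In approximation theory, rates have been studied for smoothness classes in \cite{bt,gh}. For three or more modes, the CP lower bound of \cite{bt} assumes bounded factors and concerns the worst member of a class. Slow decay of the singular values of transported profiles is established in \cite{greif}. Recent work studies the dependence of rank on coordinates \cite{tran} and bounds it through unfoldings \cite{futon}. For a 3D response \eqref{eq:wave} of smoothness $s$, smoothness alone gives the error $O(R^{-s/3})$, and the usual unfolding of time against space gives the lower bound $R^{-s}$. To our knowledge the true order has not been determined. We show that in general it is neither of these.

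This article makes four contributions. First, for 3D images we prove a dichotomy between the rates $R^{-s}$ and $R^{-s/2}$, decided by the geometry of $\tau$. Second, we treat any number of modes. Three modes are exceptional and give the exponent $3s/4$. In particular, every smoothly bounded region in $\bbR^3$ has squared error $O(R^{-3/4})$. For an odd number of modes our matching lower bound needs a stability condition, which we have not been able to remove. Third, we show that on a generic travelling response the CP format compresses by a polynomial factor, and that no tree format does. Fourth, we obtain matching upper and lower bounds on the risk of the estimator of \cite{source} as a function of its rank.

The remaining sections are arranged as follows. Section \ref{sec:notation} fixes notation, and Section \ref{sec:model} describes the model and the estimator. Section \ref{sec:theory} states the results. Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} discusses what remains open. Proofs are in the appendix.

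\section{Basic notations, definitions and properties}\label{sec:notation}
Let $M\ge2$, $D=M+1$ and $\Omega=[0,1]^M$. A function of $(t,x)\in\bbR\times\Omega$ is regarded as a tensor with modes $0$ (time) and $1,\dots,M$ (space). We write $\|\cdot\|$ for $L^2$ norms, $\tilde f$ for the unitary Fourier transform in time, and $\tau_j,\tau_{jk}$ for partial derivatives of $\tau$. Constants $c,C>0$ may change from line to line. They may depend on $M,a,\tau,g,s$ and on the other quantities declared fixed, and $\asymp$ denotes equality up to such constants.

A real function $B$ has CP rank at most $R$ if
\begin{equation}\label{eq:cp}
B(t,x)=\sum_{r=1}^Rf_r(t)v_r(x),\qquad v_r(x)=\prod_{k=1}^Mv_{rk}(x_k),\qquad \|v_{rk}\|=1,
\end{equation}
with real factors. Let $E_R(\beta)$ be the infimum of $\|\beta-B\|$ over all such $B$. Given $s>0$ and $K\ge1$, we call \eqref{eq:cp} \emph{$K$-stable} if
\begin{equation}\label{eq:stable}
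\sum_{r=1}^R\int_{|\xi|\ge\lambda}|\tilde f_r(\xi)|^2d\xi\le K^2(1+\lambda)^{-2s}\qquad\text{for all }\lambda\ge0 .
\end{equation}
This says that the time courses jointly have smoothness $s$, so that the fit does not rely on large rough terms that cancel. The infimum over $K$-stable decompositions is denoted by $E_R^K(\beta)$.

For a set $S$ of modes, $\rank_S(B)$ is the rank of the unfolding of $B$ whose rows are indexed by the variables in $S$. It is at most the CP rank.

A \emph{tree network} \cite{hackbusch} is a tree whose $D$ leaves are the modes, with a dimension $r_e$ on each edge $e$. A leaf with edge $e$ carries $r_e$ univariate functions. An interior vertex carries a core array with one index for each incident edge. Summing over all edge indices gives the function represented. The \emph{size} of the network is the total number of core entries; the univariate functions are not counted. The Tucker, hierarchical Tucker and tensor train formats, in any univariate bases, are tree networks.

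\section{Tensor-on-tensor functional regression with varying latency}\label{sec:model}
Let $\sT$ be a fixed compact time interval, and divide $\Omega$ into $q^M$ equal voxels. For subjects $i=1,\dots,N$, the model of \cite{source} is
\begin{equation}\label{eq:model}
\sfY_i(t)=\langle\sfX_i(t),\bbeta(t)\rangle_L+\sfE_i(t),\qquad t\in\sT,
\end{equation}
where $\sfX_i(t)\in\bbR^{P_1\times\cdots\times P_L}$ and $\langle\cdot,\cdot\rangle_L$ contracts the $L$ predictor modes. The predictor dimensions are fixed, and $P=\prod_lP_l$. We take $\bbeta(t)=\sfU\circ\beta(t,\cdot)$, where $\sfU$ is a rank-one loading of unit norm and \eqref{eq:wave} is evaluated at the voxel centres. With $\|\cdot\|_F$ the Frobenius norm, put
\[
\|\sfB\|_q^2=\frac1{q^M}\int_\sT\|\sfB(t)\|_F^2dt,\qquad
\|\sfB\|_X^2=\frac1N\sum_{i=1}^N\|\langle\sfX_i,\sfB\rangle_L\|_q^2 .
\]

Fix an order $m>\max(s,3)$. Let $\sS_H$ be the space of coefficient functions whose entries are splines of order $m$ with equally spaced knots and $H\geq m$ basis functions. If $\sfB\in\sS_H$ has B-spline coefficient tensor $\sfB_0$, its roughness and ridge penalty is
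\[
\pen(\sfB)=\theta\|\sfB''\|_q^2+\phi H^{-1}q^{-M}\|\sfB_0\|_F^2 .
\]
Up to a term that does not involve $\sfB$, the penalized least squares criterion is
\begin{equation}\label{eq:crit}
\sQ(\sfB)=\|\sfB-\bbeta\|_X^2-2Z(\sfB)+\pen(\sfB),\qquad
Z(\sfB)=\frac1{Nq^M}\sum_{i=1}^N\int_\sT\big\langle\sfE_i,\langle\sfX_i,\sfB\rangle_L\big\rangle dt .
\end{equation}
The estimator $\widehat\bbeta_R$ is any measurable minimizer of $\sQ$ over the closure of $\{\sfB\in\sS_H:\rank(\sfB_0)\le R\}$. We take the closure because a minimizer may otherwise fail to exist \cite{desilva}.

\section{Theory}\label{sec:theory}
\subsection{Regularity conditions}
Conditions (C1) and (C2) are assumed throughout. The other two are used only in Section \ref{sec:rate}.
\begin{enumerate}
\item[(C1)] The real functions $a,\tau$ are $C^\infty$ on $\bbR^M$. The real waveform $g$ has compact support, $\beta$ vanishes for $t\notin\sT$, and $\int_{|\xi|\ge\lambda}|\tilde g|^2\le C(1+\lambda)^{-2s}$ for all $\lambda\ge0$.
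\item[(C2)] For all large $\lambda$, the set $\mathcal I_\lambda=\{\xi\in[\lambda,2\lambda]:|\tilde g(\xi)|\ge c\lambda^{-s-1/2}\}$ has measure at least $c\lambda$.
\item[(C3)] The covariates are non-random, and for every $t$ the eigenvalues of $N^{-1}\sum_i\vect\sfX_i(t)\vect\sfX_i(t)^{\rm T}$ lie between two fixed positive constants.
\item[(C4)] The $\sfE_i$ are independent centred Gaussian noises with $\Var\int\langle\sfE_i,\sfF\rangle dt\asymp\sigma^2J^{-1}\int\|\sfF\|_F^2dt$ for all square integrable $\sfF$. We write $n=NJq^M/\sigma^2$.
\end{enumerate}

\begin{remark}
Conditions (C1) and (C2) say that $g$ has smoothness exactly $s$. A boxcar has $s=1/2$. A gamma response $t_+^{k-1}e^{-t}$ with $k\geq 1$ and a smoothly tapered tail has $s=k-1/2$. Condition (C4) is the continuous-time idealization of $J$ scans, and allows short-range dependence in time and space. With (C3) it gives $\|\sfB\|_X\asymp\|\sfB\|_q$ and $\Var Z(\sfB)\asymp\|\sfB\|_q^2/n$.
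\end{remark}

\subsection{The rank of a travelling response}
We call $\tau$ \emph{additive} if $\tau(x)=\psi\big(w_1(x_1)+\dots+w_M(x_M)\big)$ on $\Omega$ for smooth univariate functions $\psi,w_1,\dots,w_M$. The first theorem covers time-varying 3D images.

\begin{theorem}\label{thm:dich}
Let $M=3$, and suppose that $a,\tau_1,\tau_2,\tau_3$ do not vanish on $\Omega$. Then, for all $R\ge1$,
\[
E_R(\beta)\asymp
\begin{cases}
R^{-s}&\text{if $\tau$ is additive},\\
R^{-s/2}&\text{otherwise}.
\end{cases}
\]
\end{theorem}

For general $M$, define
\[
\gamma_D=\begin{cases}4/3,&D=3,\\ D/2,&D\ge4,\end{cases}
\qquad
\bA(x)=\begin{pmatrix}0&\nabla\tau(x)^{\rm T}\\ \nabla\tau(x)&\nabla^2\tau(x)\end{pmatrix},
\]
where the rows and columns of $\bA$ are indexed by the modes. We call the response \emph{generic} if the following hold at some interior point $x^0$ of $\Omega$ with $a(x^0)\ne0$.
\begin{enumerate}
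\item[(G1)] Each block $\bA_{S,S^c}$ with $|S|\le D/2$ has rank $|S|$.
\item[(G2)] If $D=3$, then $\tau_1\tau_2\ne0$ and $\partial_1\partial_2\log|\tau_1/\tau_2|\ne0$. If $D\ge5$ is odd, the maps $\pi_kz=(z_k,(\bA z)_k)$ satisfy $2\dim V\le\sum_{k=0}^M\dim\pi_kV$ for every subspace $V\subseteq\bbR^D$.
\end{enumerate}
These conditions hold for an open dense set of Taylor polynomials of $\tau$ at $x^0$ (Lemma \ref{lem:generic}). For $D=3$, (G2) says that the level curves of $x_1$, $x_2$ and $\tau$ form a web with nonzero Blaschke curvature; see \cite{christ}.

\begin{theorem}\label{thm:all}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] For every response there is $K_0$ such that $E_R(\beta)\le E_R^{K_0}(\beta)\le CR^{-s/\gamma_D}$ for all $R\geq1$.
\item[(b)] If the response is generic and $D$ is even, then $E_R(\beta)\asymp R^{-2s/D}$.
\item[(c)] If the response is generic, then $E_R^K(\beta)\ge c(K^2R)^{-s/\gamma_D}$ for all $K,R\ge1$. The same lower bound holds for $\|\beta-B\|$ whenever the Gram matrix of $v_1,\dots,v_R$ in \eqref{eq:cp} has smallest eigenvalue at least $K^{-2}$.
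\end{enumerate}
\end{theorem}

The edge of an activation region is locally a travelling response with $s=1/2$. This gives the next result.

\begin{corollary}\label{cor:region}
Let $\sO\subset\bbR^D$ be a domain with $C^\infty$ boundary, $D\ge3$, and measure errors on a fixed box. Then $E_R(\one_\sO)^2\le CR^{-1/\gamma_D}$. If a piece of the boundary inside the box is a graph $t=\tau(x)$ that satisfies (G1) and (G2) at some point, then $E_R^K(\one_\sO)^2\ge c(K^2R)^{-1/\gamma_D}$ with $s=1/2$ in \eqref{eq:stable}, and $E_R(\one_\sO)^2\asymp R^{-2/D}$ for even $D$. For $D=4$, the last conclusion needs only one nonsingular block $\bA_{S,S^c}$ with $|S|=2$.
\end{corollary}

\subsection{Comparison with tree formats}
\begin{theorem}\label{thm:tree}
Let the response be generic, and let $\lambda$ be large. There is a CP decomposition with spline factors and at most $C\lambda^{\gamma_D+1}$ coefficients whose error is at most $\lambda^{-s}$. Every tree network with error at most $\lambda^{-s}$ has size at least $c\lambda^{D}$.
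\end{theorem}

\begin{remark}
An unstructured spline array with $O(\lambda^D)$ entries already attains this accuracy (Lemma \ref{lem:spline}). Tree formats therefore save at most a constant factor, whatever the tree and the ordering of the modes. For a 3D image resolved at the voxel scale, $\lambda\asymp q$, the comparison is $q^3$ parameters against $q^4$. At coarser accuracy, the count for CP assumes that its spatial factors are also stored as splines.
\end{remark}

\subsection{Convergence rate and choice of rank}\label{sec:rate}
\begin{theorem}\label{thm:risk}
Assume (C1)--(C4) and the hypotheses of Theorem \ref{thm:dich}. Let $\gamma=1$ if $\tau$ is additive and $\gamma=2$ otherwise. There is $c_0>0$ such that, if $q\le n\le c_0q^{2s+\gamma+1}$, then for every $1\le R\le q^2$,
\begin{equation}\label{eq:risk}
\inf_{m\le H\le q,\ \theta\ge0,\ 0\le\phi\le1}\E\|\widehat\bbeta_R-\bbeta\|_q^2\ \asymp\ R^{-2s/\gamma}+\frac{Rq}{n}.
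\end{equation}
The optimal rank and the optimal risk therefore have the orders
\[
R_*=(n/q)^{\gamma/(2s+\gamma)}\qquad\text{and}\qquad(q/n)^{2s/(2s+\gamma)} .
\]
This risk is attained by taking $H=q$ and $\theta=\phi=0$, and choosing $R\le q^2$ to minimize $\sQ(\widehat\bbeta_R)+C_0Rq/n$. Here $C_0$ is any large enough constant, and does not depend on $\beta$.
\end{theorem}

\begin{remark}
The upper limit on $n$ says that the noise, and not the voxel size, limits the resolution. The selection rule needs the noise level, but it needs neither $\gamma$ nor the value of $s<m$.
\end{remark}

\section{Examples}\label{sec:examples}
The non-vanishing of the $\tau_k$ in Theorem \ref{thm:dich} is used only to show that its two cases are exhaustive. By Lemmas \ref{lem:upper} and \ref{lem:lower}, when $a>0$ every nonconstant additive map has rate $R^{-s}$. The rate is $R^{-s/2}$ as soon as $\partial_i(\tau_j/\tau_k)\ne0$ somewhere, for distinct $i,j,k$.

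\emph{Waves from a point source.} Let $a>0$ and $\tau(x)=\{(x-x^*)^{\rm T}\bC(x-x^*)\}^{1/2}$, with $\bC$ positive definite and $x^*\notin\Omega$. If $\bC$ is diagonal, then $\tau$ is additive. If, say, $C_{12}\ne0$, put $y=\bC(x-x^*)$. Then $\partial_1(\tau_2/\tau_3)=(C_{12}y_3-C_{13}y_2)/y_3^2$, which is not identically zero. Rotating an anisotropic wave away from the scanner axes thus squares the order of the rank needed for a given accuracy.

\emph{A moving ball.} The indicator of a ball at rest in $\bbR^3$ has squared error $O(1/R)$. To see this, centre the ball at the origin and expand its indicator in a Fourier series in $|x|^2$, which has a bounded density on any box. Now consider $\{|x-tv|<r\}$ with $v\ne0$. On its boundary $\tau_j/\tau_k=y_j/y_k$, where $y=x-\tau v$. Hence $\partial_i(\tau_j/\tau_k)=\tau_i(v_ky_j-v_jy_k)/y_k^2$, which is not identically zero for a suitable choice of indices. By Corollary \ref{cor:region} the squared error has exact order $R^{-1/2}$.

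\emph{Synchronous coefficients.} The coefficient simulated in \cite{source} is a sum of four rank-one terms. It has $E_4=0$, so those simulations do not probe the effects studied here.

\section{Discussion}\label{sec:discussion}
A single response with smoothly varying latency is enough to make the required rank grow polynomially. For time-varying 3D images we have found the exponent, the geometric property that decides it, and the resulting risk. The results also support the choice of CP over the tensor train in \cite{source}.

For odd $D$ our answer is incomplete. Without stability, we know only that the rank needed for accuracy $\lambda^{-s}$ lies between $c\lambda^{(D-1)/2}$ and $C\lambda^{\gamma_D}$. By Theorem \ref{thm:all}(c), a polynomially shorter decomposition would have to be polynomially ill-conditioned. In the other direction, a larger lower exponent for a region bounded by an explicit polynomial surface in $\bbR^3$ would give, after pixelation, explicit $q\times q\times q$ tensors of rank at least $q^{1+c}$. Such bounds are beyond the reach of rank methods \cite{barrier}.

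Theorem \ref{thm:risk} concerns a global minimizer of \eqref{eq:crit}. We do not show that alternating least squares finds one. It also describes this particular estimator and is not a minimax statement. Estimators that model the delays explicitly, as in \cite{morup}, are not subject to its lower bound.

\appendices
\section*{Proof of Theorems 1--4}
Put $z=(z_0,x)$ and
\[
\Phi(z)=z_0\tau(x),\qquad \Psi_\lambda(z)=a(x)e^{-i\lambda\Phi(z)} .
\]
Then $\tilde\beta(\lambda z_0,x)=\tilde g(\lambda z_0)\Psi_\lambda(z)$. Upper bounds come from separated expansions of $\Psi_\lambda$, and lower bounds come from its small correlation with rank-one functions.

Several ideas are borrowed. Cutting an oscillatory kernel at scale $\lambda^{-1/2}$ is the principle behind wave atoms and butterfly algorithms \cite{atoms,butterfly}. Lemma \ref{lem:tt} is H\"ormander's estimate \cite{hormander}, localized in the manner of \cite{phong}. The three-mode case of Lemma \ref{lem:norm} adapts Li's Cauchy--Schwarz argument for twisted convolutions \cite{li}; that web curvature gives some power gain is a theorem of Christ \cite{christ}. We prove these oscillatory estimates in the form we need and claim no priority for them. The criterion for additivity goes back to Leontief \cite{leontief}. Lemma \ref{lem:width} is a variant, without a logarithm, of the entropy bound in \cite{zk}. The rank selection argument follows \cite{bm}.

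\subsection{Technical lemmas}
\begin{lemma}\label{lem:trig}
Let $\mu,\kappa\ge1$, and suppose that $|\partial^\alpha F|\le C_\alpha\mu^{|\alpha|}$ on $[-2,2]^d$ for all $\alpha$. There is a trigonometric polynomial $\sum_jc_je^{ij\cdot y}$, linear in $F$, with $O((\mu\kappa)^d)$ terms and $\sum_j|c_j|^2\le C$, that differs from $F$ on $[-1,1]^d$ by at most $C_\ell\kappa^{-\ell}$ for every $\ell$.
\end{lemma}
\begin{IEEEproof}
Multiply $F$ by a fixed smooth cutoff that equals one on $[-1,1]^d$ and is supported in $(-2,2)^d$. Extend the product $2\pi$-periodically. Convolve it with $(\mu\kappa)^dk(\mu\kappa\,\cdot)$, where $\int k(y)e^{-i\xi\cdot y}dy$ is smooth, compactly supported and equal to one near $\xi=0$. Parseval's identity bounds the coefficients. All moments of $k$ of positive order vanish, so Taylor's formula gives the error bound.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
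Let $\gamma=\gamma_D$, or let $\tau$ be additive and $\gamma=1$. There is $K_0$ such that, for every $R\ge1$, some $K_0$-stable $B$ of rank at most $R$ satisfies $\sup_{x\in\Omega}\|\beta(\cdot,x)-B(\cdot,x)\|\le CR^{-s/\gamma}$.
\end{lemma}
\begin{IEEEproof}
We first show that, for $\lambda,\kappa\ge1$, there are at most $C\lambda^\gamma\kappa^{D+1}$ complex rank-one functions $T_r$ such that, at every point of $[0,1]^D$,
\begin{equation}\label{eq:sep}
\Big|\Psi_\lambda-\sum_rT_r\Big|\le C_\ell\kappa^{-\ell},\qquad\sum_r|T_r|^2\le C .
\end{equation}
The indicator of a cube has rank one, so we may work separately on the cubes of a partition.

\emph{Additive $\tau$.} Scale $w=\sum_kw_k(x_k)$ so that $|w|\le1$. Apply Lemma \ref{lem:trig} to $w\mapsto e^{-i\lambda z_0\psi(w)}$ with $\mu=\lambda$, for each $z_0$. This gives $O(\lambda\kappa)$ terms $c_j(z_0)e^{ijw}$, each of rank one. Multiply by the expansion of $a$ with $\mu=1$.

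\emph{The case $D\ge4$.} Use cubes of side $\delta=1/\lceil\lambda^{1/2}\rceil$. On the cube with centre $\bar z$, write $z=\bar z+\delta y$. The linear Taylor polynomial of $\Phi$ contributes a unimodular factor of rank one. Since $\lambda\delta^2\le1$, the remaining factor has bounded derivatives in $y$. Apply Lemma \ref{lem:trig} to it with $\mu=1$. There are $O(\lambda^{D/2})$ cubes.

\emph{The case $D=3$.} Use cubes of side $\delta=1/\lceil\lambda^{1/3}\rceil$ and the quadratic Taylor polynomial. Label the local coordinates $y_1,y_2,y_3\in[-\frac12,\frac12]$. Up to a unimodular factor of rank one, $\Psi_\lambda$ equals
\[
F(y)\exp\{i(b_1y_1y_2+b_2y_2y_3+b_3y_3y_1)\},
\]
where $F$ has bounded derivatives and $|b_j|\le C\lambda^{1/3}$. Choose the labels so that $|b_1|\ge|b_2|\ge|b_3|$. If $b_2\ne0$, put $w=y_1+(b_2/b_1)y_3$ and $b'=b_1b_3/(2b_2)$. Then $|w|\le1$, $|b'|\le|b_1|$, and
\[
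b_1y_1y_2+b_2y_2y_3+b_3y_3y_1=b_1y_2w+b'w^2-b'y_1^2-b'(b_2/b_1)^2y_3^2 .
\]
The last two terms contribute another unimodular factor of rank one. If $b_2=0$, put $w=y_1$ and $b'=0$. In either case, apply Lemma \ref{lem:trig} with $\mu=\lambda^{1/3}$ to $w\mapsto\exp\{i(b_1y_2w+b'w^2)\}$, for each $y_2$. This gives $O(\lambda^{1/3}\kappa)$ rank-one terms $c_j(y_2)e^{ijw}$. Multiply by the $O(\kappa^3)$ terms in the expansion of $F$. There are $O(\lambda)$ cubes, so \eqref{eq:sep} holds with $\gamma=4/3$.

\emph{Summation over frequency bands.} Let $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. Fix $k\ge0$. For $0\le j\le k$, use \eqref{eq:sep} with $\lambda=2^j$ and $\kappa_j=2^{(k-j)/(2D+2)}$. The total number of terms is at most $C\sum_{j\le k}2^{j\gamma+(k-j)/2}\le C2^{k\gamma}$. Write the nonzero terms as $h_{jr}(z_0)v_{jr}(x)$ with spatial factors of unit norm. Integrating \eqref{eq:sep} over $x$ gives $\sum_r|h_{jr}|^2\le C$. Define
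\[
\tilde f_{jr}(\xi)=\tilde g(\xi)\one_{I_j}(\xi)h_{jr}(2^{-j}\xi),\qquad B=2\,{\rm Re}\sum_{j,r}f_{jr}v_{jr}.
\]
The function $\beta$ is twice the real part of its positive-frequency part, and $\|\tilde g\one_{I_j}\|\le C2^{-js}$ by (C1). Taking $\ell>(2D+2)s$, we obtain for every $x$
\[
\|\beta(\cdot,x)-B(\cdot,x)\|\le C\sum_{j\le k}2^{-js}\kappa_j^{-\ell}+C2^{-ks}\le C2^{-ks}.
\]
Moreover $\sum_{j,r}|\tilde f_{jr}|^2\le C|\tilde g|^2$, which gives \eqref{eq:stable}. Splitting all factors into real and imaginary parts multiplies the number of terms by at most $2^D$, and changes \eqref{eq:stable} by at most a constant. Take the largest $k$ that the rank $R$ permits, or $B=0$ if there is none.
\end{IEEEproof}

\begin{lemma}\label{lem:tt}
Let $0<\delta\le1$. Let $W\subset\bbR^d$ be a bounded box, and let $Q\subset\bbR^d$ be a cube with centre $\bar y$ and side $\epsilon\delta$. Suppose that a real phase $\varphi$ and an amplitude $b$ obey fixed bounds on their derivatives of every order on $2Q\times W$. Suppose also that $G(w)=\nabla_y\varphi(\bar y,w)$ satisfies
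\[
|G(w)-G(w')|\ge c_1\delta|w-w'|,\qquad|\det\nabla G(w)|\ge c_1\delta\qquad(w,w'\in W).
\]
If $\epsilon$ is small enough in terms of $c_1$ and the derivative bounds, then the operator from $L^2(W)$ to $L^2(Q)$ with kernel $e^{i\lambda\varphi(y,w)}b(y,w)$ has norm at most $C\lambda^{-d/2}\delta^{-1/2}$.
\end{lemma}
\begin{IEEEproof}
Take a smooth $\chi\ge\one_Q$, supported in $2Q$, with $|\partial^\alpha\chi|\le C\delta^{-|\alpha|}$. The squared norm is at most the norm of the operator with kernel
\[
k(w,w')=\int\chi(y)\,b(y,w)\overline{b(y,w')}\,e^{i\lambda\{\varphi(y,w)-\varphi(y,w')\}}dy .
\]
Let $\Delta=|G(w)-G(w')|$. The $y$-derivatives of the phase difference of order two or more are $O(|w-w'|)=O(\Delta/\delta)$. For small $\epsilon$, its gradient therefore has length between $\Delta/2$ and $2\Delta$ on $2Q$. After rescaling $y$ by $\delta$, the phase is $\lambda\delta\Delta$ times a function with gradient of length $\asymp1$ and bounded higher derivatives. Integration by parts gives $|k(w,w')|\le C\delta^d(1+\lambda\delta\Delta)^{-d-1}$. The change of variables $w'\mapsto G(w')$ now gives $\int|k(w,w')|dw'\le C\lambda^{-d}\delta^{-1}$. Schur's test finishes the proof.
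\end{IEEEproof}

The next proof uses the following case of the nonlinear Brascamp--Lieb inequality (\cite[Theorem 1.1]{bbbcf} with the finiteness criterion of \cite{bcct}). Let $p_0,\dots,p_M:\bbR^D\to\bbR^2$ be smooth maps whose differentials at a point satisfy the subspace inequality in (G2). Then that point has a neighbourhood $\mathcal U$ such that, for all $F_k\in L^2(\bbR^2)$,
\begin{equation}\label{eq:bl}
\int_{\mathcal U}\prod_{k=0}^M|F_k\circ p_k|\le C\prod_{k=0}^M\|F_k\| .
\end{equation}

\begin{lemma}\label{lem:norm}
Let $U$ be a small enough cube centred at $x^0$. Restrict $\Psi_\lambda$ to $[1,2]\times U$, and let $\lambda\ge1$.
\begin{enumerate}
\item[(a)] If $\bA_{S,S^c}(x^0)$ has rank $\rho\ge1$, the unfolding of $\Psi_\lambda$ along $S$ has operator norm at most $C\lambda^{-\rho/2}$.
\item[(b)] If (G1) and (G2) hold at $x^0$, then $\big|\int\Psi_\lambda(z)\prod_{k=0}^Mu_k(z_k)\,dz\big|\le C\lambda^{-\gamma_D/2}$ for all complex $u_k$ of unit norm.
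\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We may assume that $\lambda$ is large. The Hessian of $\Phi$ at $(z_0,x^0)$ is $z_0\Lambda\bA(x^0)\Lambda$, where $\Lambda={\rm diag}(1/z_0,1,\dots,1)$. It has the same block ranks as $\bA(x^0)$, and satisfies the subspace inequality if $\bA(x^0)$ does. By compactness of $[1,2]$, it suffices to work in a small box around any one point $(z_0,x^0)$.

For (a), choose a nonsingular $\rho\times\rho$ minor of the block and fix all other variables. Lemma \ref{lem:tt} applies with $\delta=1$, uniformly in the fixed variables. The Cauchy--Schwarz inequality in those variables gives (a). For even $D$, (b) follows from (a) with $\rho=D/2$.

\emph{Odd $D\ge5$.} Let $\delta=\lambda^{-1/2}$, and let $\eta$ be smooth, supported in $[-1,1]$, with integral one. Insert $1=\delta^{-D}\int\prod_k\eta((z_k-\bar z_k)/\delta)\,d\bar z$ into the integral. For $z=\bar z+\delta y$ with $y\in[-1,1]^D$,
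\[
\Psi_\lambda(z)=e^{-i\lambda\Phi(\bar z)-i\lambda\nabla\Phi(\bar z)\cdot(z-\bar z)}\sum_{j\in\mathbb Z^D}c_j(\bar z)e^{ij\cdot y},\qquad\sum_j\sup_{\bar z}|c_j(\bar z)|\le C,
\]
because the remaining factor has bounded derivatives in $y$. Define
\[
F_{kj}(v,p)=\int\eta((y-v)/\delta)\,u_k(y)\,e^{-i(\lambda p-j_k/\delta)y}dy .
\]
By Plancherel's theorem, $\|F_{kj}\|^2=C\delta/\lambda=C\delta^3$. The integral in (b) is at most
\[
C\delta^{-D}\sup_j\int\prod_k\big|F_{kj}\big(\bar z_k,\partial_k\Phi(\bar z)\big)\big|\,d\bar z,
\]
where $\bar z$ ranges over a $\delta$-neighbourhood of the box. By \eqref{eq:bl} with $p_k(z)=(z_k,\partial_k\Phi(z))$, this is at most $C\delta^{-D}\delta^{3D/2}=C\lambda^{-D/4}$.

\emph{The case $D=3$.} Write $(x,y)$ for the spatial variables, $U=I\times I'$ and $\varrho=\tau_x/\tau_y$. Extend the $u_k$ by zero. Put $h(t)=\int_1^2e^{-i\lambda\xi t}u_0(\xi)d\xi$, so that $\|h\|^2\le C/\lambda$. Take a smooth $\chi\ge\one_{I'}$ supported in $2I'$. By the Cauchy--Schwarz inequality in $y$, the squared modulus of the integral in (b) is at most
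\begin{equation}\label{eq:cs}
\iint u_1(x)\overline{u_1(x')}\,k(x,x')\,dx\,dx',
\end{equation}
where
\[
k(x,x')=\int\chi(y)a(x,y)a(x',y)\,h(\tau(x,y))\overline{h(\tau(x',y))}\,dy .
\]
We must show that \eqref{eq:cs} is $O(\lambda^{-4/3})$. Since $\tau_y\ne0$, we have $|k|\le C\|h\|^2\le C/\lambda$. Any part of the strip $|x-x'|\le C\lambda^{-1/3}$ therefore contributes $O(\lambda^{-4/3})$.

For the rest, solve $t=\tau(x,y)$ for $y=Y(x,t)$, and put $\Gamma(x,x',t)=\tau(x',Y(x,t))$. If $U$ is small, these functions are smooth for $x,x'\in2I$ and $t$ in an interval $I''\supset\tau(I\times2I')$, and all points involved lie where the quantities in (G2) are bounded away from zero. Changing variables and inserting the definition of $\bar h$ gives
\[
k(x,x')=\int_{I''\times[1,2]}e^{i\lambda\xi\Gamma(x,x',t)}\,b(x,x',t)\,h(t)\overline{u_0(\xi)}\,dt\,d\xi,
\]
where $b$ is smooth and does not depend on $\lambda$.

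We check the hypotheses of Lemma \ref{lem:tt} at a point with $|x-x'|\asymp\delta$. Here $G(t,\xi)=\xi(\Gamma_x,\Gamma_{x'})$ and, with $y=Y(x,t)$,
\[
\Gamma_{x'}=\tau_x(x',y),\qquad\Gamma_x/\Gamma_{x'}=-\varrho(x,y)/\varrho(x',y).
\]
Thus $G$ takes values in a fixed compact subset of one open quadrant. There $(\log|G_1/G_2|,\log|G_2|)$ are bi-Lipschitz coordinates. In these coordinates $G$ has the form $(p(t),\log\xi+r(t))$, where $r'$ is bounded and
\[
p'(t)=Y_t(x,t)\int_{x'}^x(\partial_x\partial_y\log|\varrho|)(v,y)\,dv .
\]
By (G2), $p'$ has constant sign and $|p'|\asymp\delta$. Both hypotheses on $G$ follow from this triangular form.

Take a Whitney decomposition of the complement of the diagonal and subdivide it. This gives squares $I_1\times I_2$ of side $\epsilon\delta$ at distance $\asymp\delta$ from the diagonal, with $\delta$ dyadic. The function $h(t)\overline{u_0(\xi)}$ has norm $O(\lambda^{-1/2})$. By Lemma \ref{lem:tt} with $d=2$, one square contributes at most
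\[
C\lambda^{-3/2}\delta^{-1/2}\|u_1\one_{I_1}\|\,\|u_1\one_{I_2}\|
\]
to \eqref{eq:cs}. At a given scale, each interval occurs in a bounded number of squares. That scale therefore contributes at most $C\lambda^{-3/2}\delta^{-1/2}$. The sum over dyadic $\delta\ge\lambda^{-1/3}$ is $O(\lambda^{-4/3})$, and the smaller squares lie in the strip already treated.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
Let $x^0$ be an interior point of $\Omega$ with $a(x^0)\ne0$.
\begin{enumerate}
\item[(a)] If $\bA_{S,S^c}(x^0)$ has rank $\rho\ge1$, then $\|\beta-B\|\ge cR^{-s/\rho}$ whenever $R\geq1$ and $\rank_S(B)\le R$.
\item[(b)] If (G1) and (G2) hold at $x^0$, then the bounds of Theorem \ref{thm:all}(c) hold.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $U\subset\Omega$ as in Lemma \ref{lem:norm}. For large $\lambda$, define on $[1,2]\times U$
\[
(\sA B)(z_0,x)=\lambda^{-s}\one_{\mathcal I_\lambda}(\lambda z_0)\frac{\tilde B(\lambda z_0,x)}{\tilde g(\lambda z_0)},\qquad T(z)=\one_{\mathcal I_\lambda}(\lambda z_0)\Psi_\lambda(z).
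\]
By (C2), $\|\sA B\|\le C\|\tilde B\one_{[\lambda,2\lambda]}\|$ and $\|T\|\asymp1$. Also $\sA\beta=\lambda^{-s}T$. The operator $\sA$ acts on each mode separately, so it increases no rank. The function $T$ obeys the bounds of Lemma \ref{lem:norm}. In each case below we show that
\begin{equation}\label{eq:test}
\|\sA(\beta-B)\|\ge c\lambda^{-s}.
\end{equation}

(a) The Eckart--Young theorem gives $\|T-\lambda^s\sA B\|^2\ge\|T\|^2-CR\lambda^{-\rho}$. Take $\lambda=C_1R^{1/\rho}$ with $C_1$ large.

(b) Suppose that $\sum_r\|\tilde f_r\one_{[\lambda,2\lambda]}\|^2\le CK^2\lambda^{-2s}$, as holds under \eqref{eq:stable}. Lemma \ref{lem:norm}(b) gives
\[
|\langle\sA B,T\rangle|\le C\lambda^{-\gamma_D/2}\sum_r\|\tilde f_r\one_{[\lambda,2\lambda]}\|\le CK\sqrt R\,\lambda^{-\gamma_D/2-s},
\]
whereas $\langle\sA\beta,T\rangle\ge c\lambda^{-s}$. Take $\lambda=C_1(K^2R)^{1/\gamma_D}$ with $C_1$ large. Under the condition on the Gram matrix,
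\[
\sum_r\|\tilde f_r\one_{[\lambda,2\lambda]}\|^2\le K^2\|\tilde B\one_{[\lambda,2\lambda]}\|^2\le K^2(C\lambda^{-s}+\|\beta-B\|)^2 .
\]
Either $\|\beta-B\|\ge\lambda^{-s}$, which is the claim, or the preceding argument applies.
\end{IEEEproof}

\begin{lemma}\label{lem:spline}
Work on $\sT\times\Omega$, with $H,q\ge m$. Let $\Pi_H$ be the orthogonal projection onto tensor-product splines of order $m$, with equally spaced knots and dimension $H$ in each variable. Let $\Pi_H^0$ be the corresponding projection in time only. Let $\mathcal J_q$ interpolate voxel values, one spatial variable at a time, using on each cell the polynomial through $m$ nearest centres. None of these operators increases the CP rank, $\|\mathcal J_qB\|\le C\|B\|_q$, and
\[
\|\beta-\Pi_H\beta\|+\sup_x\|(\beta-\Pi_H^0\beta)(\cdot,x)\|\le CH^{-s},\qquad\|\beta-\mathcal J_q\beta\|\le Cq^{-s}.
\]
\end{lemma}
\begin{IEEEproof}
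Each operator is a tensor product of univariate operators. The interpolation weights are local and bounded, which gives the bound on $\|\mathcal J_qB\|$. Let $\beta_j$ be the part of $\beta$ with time frequencies $|\xi|\in I_j$, with $I_j$ as in Lemma \ref{lem:upper}. By (C1) and the chain rule, $\sup_x\|\partial^\alpha\beta_j(\cdot,x)\|\le C_\alpha2^{j(|\alpha|-s)}$ for every derivative in $(t,x)$. All three operators have approximation order $m$ \cite{schumaker}. At mesh size $h$, the error is therefore at most $C\sum_j2^{-js}\min\{1,(2^jh)^m\}\le Ch^s$.
\end{IEEEproof}

\begin{lemma}\label{lem:width}
Let $\mathcal C$ be a cone in a Euclidean space, and suppose that it is the image of $\bbR^p$ under a polynomial map of degree at most $d$. Let $Z$ be a centred Gaussian linear functional with $\Var Z(v)\le\|v\|^2$. Then, with probability at least $1-e^{-y}$, we have $Z(v)^2\le C_d(p+y)\|v\|^2$ for all $v$ in the closure of $\mathcal C$.
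\end{lemma}
\begin{IEEEproof}
In orthonormal coordinates, let $V$ be the complex Zariski closure of $\mathcal C$. It is an irreducible cone of some dimension $k\le p$. A generic affine subspace of codimension $k$ meets $V$ in $\deg V$ points, all in the image of the complexified map. Their preimages are disjoint closed sets, whose union is cut out by $k$ equations of degree at most $d$. By B\'ezout's inequality this union has at most $d^k$ irreducible components. Hence $\deg V\le d^k$.

Let $\omega$ be the volume of the unit ball in $\bbR^{2k}$. By Lelong's theorem, the part of $V$ within distance $r$ of any of its points has $2k$-dimensional volume at least $\omega r^{2k}$. At the vertex of the cone this volume equals $(\deg V)\omega r^{2k}$; see \cite{chirka} for both facts. An $\epsilon$-separated subset of $V$ in the unit ball thus has at most $d^p(1+2/\epsilon)^{2p}$ points. Dudley's inequality bounds the expected supremum of $|Z|$ over unit vectors of $\mathcal C$ by $C_d\sqrt p$. Gaussian concentration gives the result.
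\end{IEEEproof}

\begin{lemma}\label{lem:generic}
Conditions (G1) and (G2) hold on an open dense set of cubic Taylor polynomials of $\tau$ at $x^0$.
\end{lemma}
\begin{IEEEproof}
The entries of $\bA$ above the diagonal are free parameters. Only the subspace inequality needs an argument, and it does not involve the diagonal of $\bA$. Grassmannians are projective, so the matrices for which some complex subspace violates it form a Zariski closed set. It suffices to find one matrix outside this set.

Take the adjacency matrix of the $D$-cycle. The function $2\dim V-\sum_k\dim\pi_kV$ is supermodular, so a sum of maximizers is a maximizer. The largest maximizer $V$ is therefore invariant under the cyclic shift, and is spanned by discrete Fourier vectors. Each $\pi_k$ sends a Fourier vector with eigenvalue $\nu=2\cos(2\pi j/D)$ to a nonzero multiple of $(1,\nu)$. If exactly one value of $\nu$ occurs in $V$, then $2\dim V\le4\le D=\sum_k\dim\pi_kV$. If several occur, then $\sum_k\dim\pi_kV=2D$. The maximum is thus zero.
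\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:dich}}
Both upper bounds are given by Lemma \ref{lem:upper}. Lemma \ref{lem:lower}(a) with $S=\{0\}$ gives $E_R(\beta)\ge cR^{-s}$. For distinct spatial indices $i,j,k$ and $S=\{0,i\}$,
\[
\det\bA_{S,S^c}=\pm(\tau_j\tau_{ik}-\tau_k\tau_{ij})=\mp\tau_k^2\,\partial_i(\tau_j/\tau_k).
\]
If one of these determinants is nonzero somewhere on $\Omega$, it is nonzero at an interior point. Lemma \ref{lem:lower}(a) then gives $E_R(\beta)\ge cR^{-s/2}$. It remains to show that $\tau$ is additive if they all vanish identically.

Put $l_k=\log|\tau_k|$. Each difference $l_j-l_k$ is independent of the third variable. Evaluating $l_1-l_2=(l_1-l_3)-(l_2-l_3)$ at $x_3=0$ gives $l_1-l_2=p_1(x_1)-p_2(x_2)$ for smooth $p_1,p_2$. The function $l_1-l_3-p_1=l_2-l_3-p_2$ is independent of both $x_2$ and $x_1$; call it $-p_3(x_3)$. Then $l_k-p_k$ does not depend on $k$.

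Choose $w_k$ with $w_k'={\rm sign}(\tau_k)e^{p_k}$. The coordinates $y_k=w_k(x_k)$ range over a box, and in these coordinates the three partial derivatives of $\tau$ are equal. The level sets of $y_1+y_2+y_3$ in the box are convex, so $\tau=\psi(y_1+y_2+y_3)$. Restricting to the main diagonal of the box shows that $\psi$ is smooth. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:all} and Corollary \ref{cor:region}}
Part (a) is Lemma \ref{lem:upper}. Part (b) follows from (a) and Lemma \ref{lem:lower}(a) with $|S|=D/2$. Part (c) is Lemma \ref{lem:lower}(b).

For the corollary, let $g=\eta\one_{(0,\infty)}$, where $\eta$ is smooth, compactly supported and equal to one on $[-1,1]$. This waveform satisfies (C1) and (C2) with $s=1/2$. Take a fine finite partition of unity on the box, made of products of univariate cutoffs. On the support of each cutoff, $\one_\sO$ is either constant or, after permuting and reflecting coordinates, of the form $g(t-\tau(x))$. Multiplication by such a cutoff does not increase the rank. The upper bound follows by applying (a) to each piece.

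For the lower bounds, reflect $t$ if necessary, so that $\one_\sO=\one\{t>\tau(x)\}$ on a small box $I\times U$ with $\tau(U)$ interior to $I$. Let $\omega(t)$ be smooth, supported in $I$, and equal to one near $\tau(U)$. On $\bbR\times U$, the function $\omega\one_\sO-g(t-\tau(x))$ is smooth and has compact support. Its image under $\sA$ therefore has norm $O(\lambda^{-1})$.

Multiplication by $\omega$ increases no rank. It changes $K$ in \eqref{eq:stable} by at most a constant factor, by Young's inequality and the rapid decay of $\tilde\omega$. Applying \eqref{eq:test} to $\omega B$ gives $C\|\one_\sO-B\|\ge c\lambda^{-1/2}-C\lambda^{-1}$, for the values of $\lambda$ used in Lemma \ref{lem:lower}. Enlarging $C_1$ there absorbs the last term. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:tree}}
Take $B$ from Lemma \ref{lem:upper} with $R=\lceil C\lambda^{\gamma_D}\rceil$, and let $H=\lceil C\lambda\rceil$. For large $C$, Lemma \ref{lem:spline} gives
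\[
\|\beta-\Pi_HB\|\le\|\beta-\Pi_H\beta\|+\|\beta-B\|\le\lambda^{-s}.
\]
The function $\Pi_HB$ has a CP decomposition with $DRH\le C\lambda^{\gamma_D+1}$ spline coefficients.

Now let $B$ be a tree network with error at most $\lambda^{-s}$. Orient each edge towards the side that contains more than $D/2$ leaves, if there is such a side. Some vertex has no outgoing edge, and it is not a leaf because $D-1>D/2$. The edges $e$ at this vertex partition the modes into sets $S_e$ with $|S_e|\le D/2$. Cutting the edge $e$ shows that $\rank_{S_e}(B)\le r_e$. By (G1) and Lemma \ref{lem:lower}(a), $r_e\ge c\lambda^{|S_e|}$. The core at this vertex has $\prod_er_e\ge c\lambda^D$ entries. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:risk}}
For small $c_0$, the hypothesis on $n$ forces $q\ge m$. Let $\Xi_R$ be the supremum of $|Z(\sfB-\bbeta)|/\|\sfB-\bbeta\|_X$ over the set on which $\sQ$ is minimized. The tensors $\sfB-b\bbeta$, with $\rank(\sfB_0)\le R$ and $b\in\bbR$, form a cone. Since $H\le q$, this cone is the image of a polynomial map of degree $L+4$ in at most $CRq$ variables. By Lemma \ref{lem:width},
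\begin{equation}\label{eq:xi}
\mathbb P\{\Xi_R^2>C(Rq+y)/n\}\le e^{-y}.
\end{equation}
Let $B_R$ be the approximant from Lemma \ref{lem:upper}, and set $B_0=0$.

\emph{Upper bound.} Take $H=q$, $\theta=\phi=0$ and $\sfF_R=\sfU\circ\Pi_q^0B_R$. Lemmas \ref{lem:upper} and \ref{lem:spline} give $b_R:=\|\sfF_R-\bbeta\|_X\le C(R^{-s/\gamma}+q^{-s})$. Put $d=\|\widehat\bbeta_R-\bbeta\|_X$. From $\sQ(\widehat\bbeta_R)\le\sQ(\sfF_R)$ we get $d^2-2\Xi_Rd\le b_R^2+2\Xi_Rb_R$, and hence $d\le b_R+2\Xi_R$. The right side of \eqref{eq:risk} is at least $R_*^{-2s/\gamma}\ge q^{-2s}$. The upper bound now follows from \eqref{eq:xi}.

\emph{Selection of the rank.} Let $\widehat R$ be the selected rank, $d$ the corresponding error, and $R=\lceil R_*\rceil$. Compare the selection criterion with its value at $\sfF_R$, and use $2\Xi d\le d^2/2+2\Xi^2$. This gives
\[
\tfrac12d^2\le b_R^2-2Z(\sfF_R-\bbeta)+C_0\frac{Rq}n+\sum_{R'\le q^2}\Big(2\Xi_{R'}^2-C_0\frac{R'q}n\Big)_+ .
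\]
The second term has mean zero. For large $C_0$, \eqref{eq:xi} bounds the mean of the sum by $Cn^{-1}\sum_{R'}e^{-R'}$. Thus $\E d^2\le C(q/n)^{2s/(2s+\gamma)}$.

\emph{Lower bound from approximation.} From now on $H,\theta,\phi$ are arbitrary in the stated ranges. Contract the predictor modes of $\widehat\bbeta_R$ with $\sfU$, apply $\mathcal J_q$, and extend by zero outside $\sT$. The result is a limit of functions of CP rank at most $R$. Lemma \ref{lem:spline} gives $E_R(\beta)\le C\|\widehat\bbeta_R-\bbeta\|_q+Cq^{-s}$. By Theorem \ref{thm:dich}, there is $c_2>0$ such that
\begin{equation}\label{eq:bias}
\|\widehat\bbeta_R-\bbeta\|_q^2\ge cR^{-2s/\gamma}\qquad\text{whenever }R\le c_2q^\gamma .
\end{equation}

\emph{Lower bound from fitted noise.} We show that, for a large constant $C_2$,
\begin{equation}\label{eq:var}
\E\|\widehat\bbeta_R-\bbeta\|_q^2\ge cRq/n\qquad\text{whenever }C_2R_*\le R\le q^2 .
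\end{equation}
On $\sS_H$ put $\|\sfB\|_*^2=\|\sfB\|_X^2+\pen(\sfB)$. Define $\sP\sfF\in\sS_H$ by $\langle\sP\sfF,\sfB\rangle_*=\langle\sfF,\sfB\rangle_X$ for all $\sfB\in\sS_H$. Then $\|\sP\sfF\|_*\le\|\sfF\|_X$ and, up to an additive constant,
\[
\sQ(\sfB)=\|\sfB-\sP\bbeta\|_*^2-2Z(\sfB).
\]
The operator $\sP$ acts only on the time and predictor modes, in the same way at each voxel. It therefore multiplies the CP rank by at most $P$. So $\sfF=\sP(\sfU\circ B_{\lfloor R/(2P)\rfloor})$ has rank at most $\lfloor R/2\rfloor$, and $e:=\|\sfF-\sP\bbeta\|_*\le CR^{-s/\gamma}$.

Choose $\lceil R/2\rceil$ of the $q^2$ lines of voxels parallel to the first axis. Let $V$ be the space of tensors $\sfU\circ v$ that are constant in time, with $v$ supported on these lines. Its dimension is $q\lceil R/2\rceil$, and its elements have rank at most $\lceil R/2\rceil$. On $V$ the roughness penalty vanishes and all $H$ spline coefficients of an entry are equal. Since $\phi\le1$, we have $\|\cdot\|_*\asymp\|\cdot\|_q$ there.

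Let $\zeta\in V$ satisfy $Z=\langle\zeta,\cdot\rangle_*$ on $V$. It is a centred Gaussian vector with covariance at least $c/n$ times the identity. Hence $\|\zeta\|_*^2\ge cRq/n$ with probability at least $0.9$. The tensor $\sfF+\zeta$ has rank at most $R$, so
\[
-2Z(\widehat\bbeta_R)\le(e+\|\zeta\|_*)^2-2Z(\sfF)-2\|\zeta\|_*^2\le3e^2-\tfrac12\|\zeta\|_*^2-2Z(\sfF).
\]
Rearranging,
\[
2\,\Xi_R\|\widehat\bbeta_R-\bbeta\|_X\ge2Z(\widehat\bbeta_R-\bbeta)\ge\tfrac12\|\zeta\|_*^2-3e^2+2Z(\sfF-\bbeta).
\]
The tensor $\sfF$ is not random, so the last term is nonnegative with probability at least $1/2$. By \eqref{eq:xi}, $\Xi_R^2\le CRq/n$ with probability at least $0.9$. Also $e^2\le C(R_*/R)^{1+2s/\gamma}Rq/n$, which is a small multiple of $Rq/n$ when $C_2$ is large. With probability at least $0.3$ we therefore have $\|\widehat\bbeta_R-\bbeta\|_X^2\ge cRq/n$. This proves \eqref{eq:var}.

Finally, choose $c_0$ so small that $C_2R_*\le c_2q^\gamma$. For $R\le C_2R_*$, the right side of \eqref{eq:risk} has order $R^{-2s/\gamma}$ and \eqref{eq:bias} applies. For larger $R$ it has order $Rq/n$ and \eqref{eq:var} applies. \hfill$\square$

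\end{document}
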